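# Worst-Case Bounds on the Convergence Ball of the Quantized Error Adaptive Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—Sethares and Johnson showed that persistent excitation drives the parameter estimates of the Quantized Error (QE) algorithm into a ball about their desired value. For excitation of degree $\alpha$ over windows of length $t$, their proof gives a radius of order $t^{3/2}/\sqrt\alpha$. This correspondence treats the same noise free problem with bounded inputs. It proves a bound of order $t/\sqrt\alpha$ for every stepsize and every sign preserving monotone quantizer with finitely many levels. Lower bounds are then obtained with inputs that pass through a tapped delay line. For the signed error algorithm with $n\ge2$ taps, stepsize $\mu$, and inputs bounded by one, the worst-case radius is asymptotic to $\mu nt/\sqrt{12\alpha}$ as first $\alpha\to0$ and then $t\to\infty$. For any odd quantizer above an explicit critical stepsize, a linear program gives the corresponding constant within a factor $\sqrt3$. Below that stepsize, the radius is bounded independently of $t$. Finally, the order of the signed error radius is found for all sufficiently large $t$ and small $\alpha$. It is $\mu nt/\sqrt\alpha$ for three or more taps, but $\mu\min\{t/\sqrt\alpha,\ 1/\alpha+\sqrt t\}$ for two.

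## I. INTRODUCTION

Quantizing the prediction error is a standard way to remove multiplications from Least Mean Squares (LMS) adaptation. The price is that the parameter estimates need not settle, even without noise. This correspondence asks how large the remaining error can be.

Consider an $n$ tap filter with input $|u_k|\le\beta$ and regressor $X_k=(u_k,\dots,u_{k-n+1})^T$. Put $B^2=n\beta^2$, so that $\|X_k\|\le B$. With parameter error $x_k=\theta^*-\hat\theta_k$ and stepsize $\mu>0$, the QE algorithm is

$$x_{k+1}=x_k-\mu X_kQ(e_k),\qquad e_k=X_k^Tx_k. \tag{1.1}$$

The quantizer $Q$ is nondecreasing, satisfies $eQ(e)\ge0$, and takes finitely many values, including some of each sign. Its largest and smallest nonzero magnitudes are $M$ and $q$. The choice $Q=\operatorname{sgn}$ gives the signed error algorithm. The input is called PE$(t,\alpha)$ if

$$\frac1t\sum_{i=k}^{k+t-1}X_iX_i^T\ge\alpha I\qquad\text{for every }k\ge0. \tag{1.2}$$

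Following [1], the error is *linearly convergent to a $\delta$ ball* if there is an $\omega>0$ such that $\|x_{k+t}\|\le\|x_k\|-\omega$ whenever $\|x_k\|>\delta$. Theorem 4 of Sethares and Johnson [1] establishes this under (1.2), for some $\delta$ and small $\mu$. The quantity studied here is the worst-case radius

$$\delta_n(t,\alpha)=\sup\ \limsup_{k\to\infty}\|x_k\|, \tag{1.3}$$

where the supremum runs over all initial errors and all PE$(t,\alpha)$ inputs bounded by $\beta$.

Two earlier estimates are closest. Inequality (A.9) of [1] yields a radius of order $\mu B^2M^2t^{3/2}/(q\sqrt\alpha)$. For $t$-periodic inputs, the signed error algorithm is the cyclic incremental subgradient method for $f(x)=\sum_{i=1}^t|X_i^Tx|$, and the bound of Nedić and Bertsekas [2] reads $\liminf f(x_k)\le\mu B^2t^2/2$. Since $f(x)\ge\max\{\sqrt{\alpha t},\alpha t/B\}\|x\|$, this gives

$$\liminf_k\|x_k\|\le\frac{\mu B^2t}{2\sqrt\alpha}\,\min\Big\{\sqrt t,\ \frac B{\sqrt\alpha}\Big\}. \tag{1.4}$$

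We remove the last factor, replace the lower limit by an upper limit, drop periodicity, and prove matching lower bounds. We know of no earlier matching bounds for (1.3).

Much of the signed error literature assumes a probabilistic input model [3]–[5]. For regressors drawn from a finite set, bounds that depend on that set follow from perceptron and vector balancing arguments [6], [7]. Worst cases over a persistently exciting class were studied in [8] for continuous time LMS, without a delay line constraint.

Section II gives the upper bound. Section III shows how the radius depends on the quantizer and stepsize, and identifies the signed error constant. Section IV shows that two tap filters behave differently from all longer ones. Section V collects the results in a table.

## II. COMPARISON: UPPER BOUNDS

The starting point is the identity of [1] for $V_k=\|x_k\|^2$:

$$V_{k+1}-V_k=\mu|Q(e_k)|\big(\mu\|X_k\|^2|Q(e_k)|-2|e_k|\big). \tag{2.1}$$

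Let $q=q_1<\dots<q_J=M$ be the nonzero values of $|Q|$, and define

$$d_j=\inf\{|e|:|Q(e)|=q_j\},\qquad g_j=q_j(\mu B^2q_j-2d_j),\qquad q_0=g_0=0.$$

A step at level $q_j$ changes $V$ by at most $\mu g_j$. The mean level that can be sustained without draining $V$ is therefore at most

$$m=\max\Big\{\sum_{j=0}^Jp_jq_j:\ p_j\ge0,\ \sum_{j=0}^Jp_j=1,\ \sum_{j=0}^Jp_jg_j\ge0\Big\}. \tag{2.2}$$

Define also the dead zone, the bound on one step, and the critical stepsize by

$$d=\sup\big(\{0\}\cup\{|e|:Q(e)=0\}\big),\qquad s=\mu BM,\qquad \mu_c=\min_{j\ge1}\frac{2d_j}{B^2q_j}.$$

*Theorem 1:* Let $X_k$ be any vectors, with or without delay line structure, that satisfy $\|X_k\|\le B$ and (1.2). For any $\mu>0$, put

$$\rho=\frac1{\sqrt\alpha}\left[\mu B^2t\min\Big\{\frac M{\sqrt{12}},\frac m2\Big\}+\frac{\mu B^2M^2\sqrt t}{2q}+d\right]. \tag{2.3}$$

Then $x_k$ is linearly convergent to a $\delta$ ball for every $\delta>(\rho^2+ts^2)^{1/2}$, and

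$$\limsup_k\|x_k\|\le(\rho^2+2ts^2)^{1/2}. \tag{2.4}$$

If $\mu<\mu_c$, then also $\limsup_k\|x_k\|\le d/\sqrt\alpha$.

*Proof:* See the Appendix. △△△

For the signed error algorithm, $m=M=q=1$ and $d=0$. Since $\alpha\le B^2$,

$$\delta_n(t,\alpha)\le\frac{\mu B^2}{\sqrt\alpha}\Big(\frac t{\sqrt{12}}+2\sqrt t\Big). \tag{2.5}$$

The idea is geometric. An error of large norm $R$ can persist only if the regressors are nearly orthogonal to it. Such regressors can excite every direction only if the error vector turns, and in one window it turns through an angle of at most about $st/R$. The number 12 comes from the variance of uniform motion.

Conversely, linear convergence to a $\delta$ ball implies $\limsup\|x_k\|\le\delta+s\sqrt t$, as the proof shows. The lower bounds below therefore also limit the $\delta$ of [1, Theorem 4], up to this additive term.

## III. COMPARISON: QUANTIZERS AND STEPSIZES

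Sustaining a large vector by presenting vectors orthogonal to it is a familiar device in balancing games [9]. A delay line makes this harder. Only one entry of each regressor is new, and near orthogonality essentially dictates its value. The input then obeys a recursion whose coefficients are the moving parameter errors, and it must neither die out nor exceed $\beta$.

What remains free is the sign of a small prediction error. Our constructions use these signs to move the zeros of the error filter slightly inside or outside the unit circle. This holds each mode of the input near a chosen amplitude for all time.

*Theorem 2:* Let $n\ge2$, let $Q$ be odd, and let $\mu>\mu_c$. There is a $C$, depending only on $n,\beta,\mu,Q$, such that for every $t\ge3n$,

$$\liminf_{\alpha\to0}\sqrt\alpha\,\delta_n(t,\alpha)\ge\frac{\mu B^2mt}{\sqrt{12}}-C. \tag{3.1}$$

*Proof:* See the Appendix. △△△

When $m=M$, Theorems 1 and 2 have the same leading term. In particular, the signed error algorithm satisfies, for every $n\ge2$ and $\mu>0$,

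$$\lim_{t\to\infty}\liminf_{\alpha\to0}\frac{\sqrt\alpha\,\delta_n(t,\alpha)}{\mu B^2t}=\lim_{t\to\infty}\limsup_{\alpha\to0}\frac{\sqrt\alpha\,\delta_n(t,\alpha)}{\mu B^2t}=\frac1{\sqrt{12}}. \tag{3.2}$$

For any odd quantizer with $\mu>\mu_c$, we have $m>0$, and the leading terms differ by a factor of at most $\sqrt3$.

*Example:* Let $Q$ round to the nearest multiple of $q$, with saturation and with ties broken symmetrically. Then $\mu_c=1/B^2$, half the usual LMS stepsize limit. Below this value, the radius is at most $q/(2\sqrt\alpha)$ for every window. Above it, for $n\ge2$ and weak excitation, the radius grows in proportion to $t$.

*Example:* The dual sign quantizer considered in [1] has magnitude 1 for $0<|e|\le1$ and magnitude $M$ beyond. If $\mu B^2M<2$, then

$$m=1+\frac{(M-1)\mu B^2}{2M-(M^2-1)\mu B^2}.$$

This tends to 1 as $\mu\to0$. For small stepsizes, the leading term of the radius is thus set by the inner level, whereas the estimate from [1] carries a factor $M^2$.

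## IV. COMPARISON: FILTER LENGTHS

Theorem 2 lets the excitation weaken while the window stays fixed. With three or more taps, no relation between $t$ and $\alpha$ is needed.

*Theorem 3:* Let $n\ge3$, and let $Q$ be odd with $Q(e)=q$ for $0<e\le\mu qB^2/2$. There are $t_0$ and $\alpha_0>0$, depending only on $n$, such that

$$\delta_n(t,\alpha)\ge\frac{\mu qB^2t}{600\sqrt\alpha}\qquad\text{for all }t\ge t_0,\quad 0<\alpha\le\alpha_0\beta^2. \tag{4.1}$$

*Proof:* See the Appendix. △△△

The hypothesis holds for the sign quantizer at every stepsize, and for any odd quantizer without a dead zone at small stepsizes. For the sign quantizer, (2.5) and (4.1) agree within an absolute factor, including their dependence on $n$.

The input behind Theorem 3 is a sum of sinusoids whose frequencies drift as the zeros of the error filter slide along the unit circle. A two tap filter has a single real zero, which cannot slide in this way. This changes the answer.

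*Theorem 4:* Let $n=2$, $\beta=1$, and $Q=\operatorname{sgn}$. There are absolute positive constants $c,C,t_0,\alpha_0$ such that, for $t\ge t_0$ and $0<\alpha\le\alpha_0$,

$$c\mu\min\Big\{\frac t{\sqrt\alpha},\ \frac1\alpha+\sqrt t\Big\}\le\delta_2(t,\alpha)\le C\mu\min\Big\{\frac t{\sqrt\alpha},\ \frac1\alpha+\sqrt t\Big\}. \tag{4.2}$$

*Proof:* See the Appendix. △△△

The two tap radius thus has three regimes. It grows linearly until $t$ reaches order $\alpha^{-1/2}$, remains of order $\mu/\alpha$ until $t$ reaches order $\alpha^{-2}$, and then grows like $\mu\sqrt t$.

## V. CONCLUSION

The ball in the persistence of excitation theorem for QE has been bounded from both sides. The table summarizes the noise free results for $\beta=1$. Its last two rows hold for sufficiently large $t$ and small $\alpha$.

| Quantizer and stepsize | Taps | Worst-case radius |
|---|---|---|
| Any, $\mu<\mu_c$ | any | at most $d/\sqrt\alpha$ |
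| Odd, $\mu>\mu_c$ | $n\ge2$ | between $1/\sqrt{12}$ and $1/2$ times $\mu nmt/\sqrt\alpha$, as $\alpha\to0$, then $t\to\infty$ |
| Sign | $n\ge2$ | asymptotic to $\mu nt/\sqrt{12\alpha}$, in the same limit |
| Sign | $n\ge3$ | of order $\mu nt/\sqrt\alpha$ |
| Sign | $n=2$ | of order $\mu\min\{t/\sqrt\alpha,\ 1/\alpha+\sqrt t\}$ |

Some questions remain.

1) What is the exact constant when $m<M$, and what happens at $\mu=\mu_c$?

2) What is the best constant in Theorem 3, and how must $t_0$ and $\alpha_0$ depend on $n$?

3) The inputs constructed here are tailored to the initial error. How much would a small random dither reduce the radius?

## APPENDIX

Below, rms denotes root mean square over a window unless another range is named. The positive constants $c,C$ may change from line to line.

### Proof of Theorem 1

Label a window $0,\dots,t-1$, and put $\Delta=V_0-V_t$ and $\Delta_+=\max\{\Delta,0\}$. Let $\bar x$ be the mean of $x_0,\dots,x_{t-1}$, and let $\sigma=\operatorname{rms}\|x_i-\bar x\|$. Choose a unit vector $v$ with $\bar x\in\mathbb Rv$. If $x_i\ne0$, the sine of the angle between $x_i$ and $v$ is at most $\|x_i-\bar x\|/\|x_i\|$. Splitting $v$ along and across $x_i$ gives

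$$\|x_i\|\,|X_i^Tv|\le|e_i|+B\|x_i-\bar x\|,$$

which also holds when $x_i=0$. By (1.2),

$$\sqrt\alpha\,\min_i\|x_i\|\le\operatorname{rms}(e_i)+B\sigma. \tag{A.1}$$

Summing (2.1) gives $2\mu q\sum_{Q(e_i)\ne0}|e_i|\le\Delta+ts^2$. The other errors have magnitude at most $d$, so

$$\operatorname{rms}(e_i)\le d+\frac{\Delta+ts^2}{2\mu q\sqrt t}. \tag{A.2}$$

There are two bounds on $\sigma$. First, $\|x_i-x_j\|\le s|i-j|$ gives

$$\sigma^2=\frac1{2t^2}\sum_{i,j}\|x_i-x_j\|^2\le\frac{s^2t^2}{12}. \tag{A.3}$$

Second, linear programming duality applied to (2.2) supplies $\lambda\ge0$ with $q_j+\lambda g_j\le m$ for all $j$. The values $g_j$ used in the window sum to at least $-\Delta/\mu$. Hence $\sum_i|Q(e_i)|\le tm+\lambda\Delta/\mu$. Every $x_i$ is within half the path length of the halfway point of the path, and the mean minimizes mean square distance. Thus

$$\sigma\le(\mu Btm+B\lambda\Delta)/2. \tag{A.4}$$

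Together, (A.1)–(A.4) give $\min_i\|x_i\|\le\rho+c\Delta_+$, with $c$ independent of the trajectory. Also $V_0=V_t+\Delta\le V_i+ts^2+\Delta$ for each $i$. Put $\rho_1=(\rho^2+ts^2)^{1/2}$ and $c'=c+1/(2\rho_1)$. Then

$$V_0\le(\rho+c\Delta_+)^2+ts^2+\Delta_+\le(\rho_1+c'\Delta_+)^2.$$

If $\|x_0\|>\delta>\rho_1$, it follows that $\Delta\ge(\|x_0\|-\rho_1)/c'>0$, and

$$\|x_0\|-\|x_t\|\ge\frac\Delta{2\|x_0\|}\ge\frac{1-\rho_1/\delta}{2c'}.$$

This is linear convergence. Along each residue class modulo $t$, the error eventually enters the $\delta$ ball, and afterwards $V\le\delta^2+ts^2$. Letting $\delta\downarrow\rho_1$ proves (2.4).

If $\mu<\mu_c$, then $g_j<0$ for all $j\ge1$, so only finitely many steps have $Q(e_k)\ne0$. Thereafter $x_k$ is constant and $|e_k|\le d$, and (1.2) gives $\alpha\|x_k\|^2\le d^2$. △△△

### Preliminaries for Theorems 2 and 3

Replacing $(u,x,\mu,\alpha)$ by $(u/\beta,\beta x,\mu\beta^2,\alpha/\beta^2)$ reduces to $\beta=1$. Put $N=n-1$ and $Z(z)=(1,z^{-1},\dots,z^{-N})^T$. The *zeros of $x$* are those of $x^TZ(z)$.

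Fix a real unit vector $w$ with $N$ distinct zeros, all on the unit circle. Its first entry is then nonzero. For $x$ with direction in a small fixed neighborhood of $w$, the zeros $z_1(x),\dots,z_N(x)$ are distinct smooth functions of that direction. The vectors $Z(z_j(x))$ form a basis of the complexification of $x^\perp$.

Define amplitudes $a_j(k)$ by the Vandermonde system

$$u_{k-i}=\sum_ja_j(k)z_j(x_k)^{-i},\qquad i=1,\dots,N.$$

Conjugate zeros have conjugate amplitudes. Choose nominal values $A_j>0$, equal on conjugate pairs, and set $h_j(k)=\log(|a_j(k)|/A_j)$.

For a unit vector $\gamma$ near $w$ and a small real vector $h$ that is equal on conjugate pairs, let $\Gamma(\gamma,h)$ be the real unit vector near $w$ with zeros $e^{h_j}z_j(\gamma)$. This map is smooth, and $\Gamma(\gamma,0)=\gamma$.

Let $R$ be large. Let $\gamma_k$ be unit vectors in a smaller fixed neighborhood of $w$, with all zeros on the unit circle, $\gamma_0=w$, and $\|\gamma_{k+1}-\gamma_k\|\le\sqrt n/(2R)$. For a gain $K$, define a target and a tracking error by

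$$x_k^*=R\,\Gamma\big(\gamma_k,-Kh(k)/R\big),\qquad\xi_k=x_k-x_k^*.$$

Start from $x_0=Rw$, with past inputs chosen so that $a_j(0)=A_j$. Then $h(0)=0$ and $\xi_0=0$.

*Lemma:* Fix $E,W>0$ and $0<\eta\le1/10$ with $e^\eta\sum_jA_j<1$. There is a $K$ such that the following holds for all large $R$. Suppose $\max_j|h_j(k)|\le\eta$ and $\|\xi_k\|\le W$. Then each $e_k\in[-E,E]$ is produced by a unique $u_k$. This input satisfies

$$u_k=\sum_ja_j(k)+O(1/R),\qquad a_j(k+1)=z_j(x_k)a_j(k)+O(1/R), \tag{A.5}$$

as well as $|u_k|<1$ and $\max_j|h_j(k+1)|\le\eta$.

*Proof:* The vector $\sum_ja_j(k)Z(z_j(x_k))$ is orthogonal to $x_k$ and agrees with $X_k$ except in its first entry. So $e_k$ equals $u_k-\sum_ja_j(k)$ times the first entry of $x_k$, which has magnitude at least $cR$. This gives existence, uniqueness, the first relation, and $|u_k|<1$.

The update has length $O(1)$ and therefore moves each zero by $O(1/R)$. Inverting the Vandermonde system at time $k+1$ gives the second relation.

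Since $\|x_k-x_k^*\|\le W$, we have $\log|z_j(x_k)|=-Kh_j(k)/R+O(1/R)$. Consequently

$$|h_j(k+1)-(1-K/R)h_j(k)|\le C/R.$$

Here $C$ does not depend on $K$, provided $R$ is large enough to keep all directions in the fixed neighborhood. Take $K=C/\eta$ and $R>K$. △△△

Consider a stretch of fixed length that starts at $k$ and on which the lemma applies. Writing $\zeta_j=z_j(\gamma_k)$, iteration of (A.5) gives

$$X_l=Y_l+O(1/R),\qquad Y_l=\sum_ja_j(k)\zeta_j^{\,l-k}Z(\zeta_j). \tag{A.6}$$

Also $h(l)-h(k)=O(1/R)$. Writing $\Gamma(\gamma,h)=\gamma+\Phi(\gamma,h)h$ with $\Phi$ smooth shows that

$$x_k^*=R\gamma_k+O(1),\qquad x_l^*-x_k^*=R(\gamma_l-\gamma_k)+O(1/R). \tag{A.7}$$

The constants in (A.6) and (A.7) may depend on all fixed parameters, including $K$, but not on $k$ or $R$.

Both constructions run in cycles of a fixed length $P$. We will show that, as long as the lemma has applied and $R$ is large, a cycle starting at $k$ satisfies

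$$\|\xi_{k+P}\|^2\le\|\xi_k\|^2-c\|\xi_k\|+C, \tag{A.8}$$

with $c,C$ independent of $W,K,R$. This keeps $\|\xi\|\le W_0=(C^2/c^2+C)^{1/2}$ at the starts of cycles. One step changes $\xi$ by at most $s+\sqrt n$. Choose $W=W_0+P(s+\sqrt n)$, then $K$, then $R$. By induction, the lemma applies for all time.

### Proof of Theorem 2

Fix $t\ge3n$. Take $\gamma_k=w=(1,0,\dots,0,-1)^T/\sqrt2$. Its zeros are the $N$th roots of unity, with $\zeta_1=1$, so $Y_l$ is $N$-periodic. Put $A_1=1-3\eta$, and $A_j=\eta/N$ for $j>1$. The real amplitude $a_1$ cannot change sign, so (A.5) gives $1-6\eta\le u_k\le1$ for large $R$. Hence

$$n(1-12\eta)\le X_l^TX_i\le n. \tag{A.9}$$

Over any $N$ consecutive times, and for real $b\perp w$,

$$\frac1N\sum_l(Y_l^Tb)^2=\sum_j|a_j(k)|^2|b^TZ(\zeta_j)|^2\ge c(n,\eta)\|b\|^2. \tag{A.10}$$

*The input.* Fix $0<m'<m$. Since $\mu>\mu_c$, some $g_j$ is positive. Mixing that level into an optimizer of (2.2) gives a probability vector $p$ with $\sum p_jg_j>0$ and $\bar m=\sum p_jq_j\ge m'$.

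Choose levels $j_1,j_2,\dots$ so that level $j$ occurs within $J$ of $p_jk$ times among the first $k$. It suffices always to choose the level furthest behind its quota, since the deficits then exceed $-1$ and sum to zero. For $j\ge1$, pick $\epsilon_j\in[d_j,d_j+\eta]$ with $Q(\epsilon_j)=q_j$. Put $\epsilon_0=0$.

Let $L\ge t$ be a multiple of $N$. Let $E_2>E_1>\max_jd_j+1$, so that $Q(E_1)=M$. The lemma is used with $E=E_2$. A cycle starting at $k$ has length $P=2L+2N$ and consists of

1) a run with errors $\epsilon_{j_1},\dots,\epsilon_{j_L}$;
2) $N$ turning steps;
3) a run with errors $-\epsilon_{j_1},\dots,-\epsilon_{j_L}$;
4) $N$ more turning steps.

At a turning step $l$, the error has the sign $\chi_l$ of $Y_l^T\xi_k$, taken as $+1$ in a tie. Its magnitude is $E_1$ if $\|x_k\|\le R$, and $E_2$ otherwise.

*Tracking.* By (2.1) and (A.9), for small $\eta$ the two runs raise $V$ by at least $cL-C$. Given $E_1$, choose $L$ so that a cycle using $E_1$ raises $V$. Then choose $E_2$ so that a cycle using $E_2$ lowers $V$. It follows that $V_k=R^2+O(1)$ at all times.

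Both $x_k$ and $x_k^*$ equal $Rw+O(1)$ and have squared norm $R^2+O(1)$. Hence $w^T\xi_k=O(1/R)$. The two runs start a multiple of $N$ steps apart, so their updates cancel up to $O(1/R)$. By (A.6) and (A.7),

$$\xi_{k+P}=\xi_k-2\mu M\sum_{l=k+L}^{k+L+N-1}\chi_lY_l+O(1/R).$$

Squaring and using (A.10) proves (A.8).

*Excitation.* Now let $k$ start an arbitrary window, and use (A.6) from that time. For $b\perp w$, let $F(b)$ be the rms over the window of

$$X_l^T(x_k+b)=e_l+X_l^Tb+\mu\sum_{i=k}^{l-1}Q(e_i)X_l^TX_i. \tag{A.11}$$

Set

$$H=\mu n\big(m'(t-2N)/\sqrt{12}-12\eta Mt\big)-C_0,$$

where $C_0=C_0(n,\mu,Q)$ is specified below. We show that the left side of (3.1) is at least $H$, and may assume $H>0$.

The window meets at most one group of turning steps, so it contains $N$ consecutive run steps. Applying (A.10) and (A.11) to these gives $F(b)\ge c\|b\|-C$ for large $R$, with constants independent of $E_1,E_2,L,K$. Thus there is a $b_0$, also independent of them, such that $F(b)\ge H\|b\|/b_0$ for $\|b\|\ge b_0$.

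Suppose $\|b\|\le b_0$. If the window contains a turning step, then

$$\sqrt t\,F(b)\ge E_1-\sqrt n\,b_0-\mu nMt.$$

Fix $E_1$, before choosing $L$ and $E_2$, so that this implies $F(b)\ge H$.

Otherwise the window lies within a run. By (A.6), (A.9), and the choice of levels, (A.11) then equals $\pm\mu n\bar m(l-k)+Y_l^Tb$, with an error of at most $12\eta\mu nMt+C_0$ for a suitable $C_0(n,\mu,Q)$. The term $Y_l^Tb$ is constant on each residue class modulo $N$. The variance of $l$ on each class is at least

$$N^2(\lfloor t/N\rfloor^2-1)/12\ge(t-2N)^2/12.$$

So again $F(b)\ge H$.

In all cases $F(b)\ge H\max\{1,\|b\|/b_0\}$, and therefore

$$F(b)\ge\frac{H\,\|x_k+b\|}{R+1+b_0}.$$

Multiples of the vectors $x_k+b$ are dense in $\mathbb R^n$. The input is thus PE$(t,\alpha)$ with $\sqrt\alpha=H/(R+1+b_0)$, while $\|x_k\|\ge R-1$ for all $k$. This holds for every large real $R$, so $\liminf_{\alpha\to0}\sqrt\alpha\,\delta_n\ge H$. Let $\eta\to0$ and then $m'\to m$. △△△

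### Proof of Theorem 3

The input will satisfy $|e_k|=\mu q\|X_k\|^2/2$, so $Q$ acts as $q\operatorname{sgn}$. Rescale so that $\beta=\mu=q=1$. Such a step has

$$e_k=\pm\|X_k\|^2/2, \tag{A.12}$$

and by (2.1) it preserves $\|x_k\|$.

*The path.* Take $w=(1,\dots,1)^T/\sqrt n$, with zeros $e^{2\pi\mathrm ij/n}$, $j=1,\dots,N$. Call a vector palindromic if reversing its entries leaves it unchanged. The zeros of a real palindromic vector are invariant under $z\mapsto1/\bar z$. Near $w$ they are simple and close to those of $w$, so each lies on the unit circle. For such $x$, put $\varphi=\arg z_1(x)$ and

$$G(x)=\operatorname{Re}\big(e^{\mathrm i\varphi N/2}Z(e^{\mathrm i\varphi})\big)=\big(\cos(\varphi(i-N/2))\big)_{i=0}^N.$$

This vector is palindromic and orthogonal to $x$. It satisfies $|v^TG(x)|\le|v^TZ(z_1(x))|$ for real $v$. Since $n\ge3$, we have $\|G(w)\|^2=n/2$.

The solution of $\gamma'=G(\gamma)$, $\gamma(0)=w$, therefore consists of palindromic unit vectors. Differentiating $\gamma^T\gamma'=0$ gives $w^T\gamma''(0)=-n/2$. Choose small $\epsilon,\tau_0>0$, depending on $n$, such that

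$$\|\gamma(\tau)-w\|\le\epsilon/2,\quad|v^T\gamma''(\tau)|\ge n/3\qquad\text{for }|\tau|\le\tau_0,\ \|v-w\|\le\epsilon. \tag{A.13}$$

The zeros $\zeta_j$ stay separated along this arc. Choose $P=P(n)$ so that $|\sum_{l=0}^{P-1}(\zeta_j/\zeta_{j'})^l|\le P/(2n)$ for $j\ne j'$. Then, for any complex $f_j$,

$$\frac1P\sum_{l=0}^{P-1}\Big|\sum_jf_j\zeta_j^l\Big|\ge\frac12\max_j|f_j|,\qquad\frac1P\sum_{l=0}^{P-1}\Big|\sum_jf_j\zeta_j^l\Big|^2\ge\frac12\sum_j|f_j|^2. \tag{A.14}$$

The first bound follows by correlating with the largest mode, and the second by expanding the square.

Put $\gamma_k=\gamma(\tau(k))$. The parameter $\tau(k)$ starts at zero and changes by $\pm1/(6R)$ per step. It reverses direction between cycles of length $P$ whenever the next cycle would leave $[-\tau_0,\tau_0]$.

*The input and tracking.* Take $\eta=1/10$, $E=n$, $A_1=A_N=0.4$, and all other $A_j=1/(20n)$. Then $e^\eta\sum A_j<1$ and $|a_1|=|a_N|\ge0.36$. As $e_l$ ranges over $[-n,n]$, the lemma gives $0<\|X_l\|^2\le n$. By the intermediate value theorem, (A.12) can be met with either sign. In the cycle starting at $k$, use the sign $\chi_l$ of $Y_l^T\xi_k$, taken as $+1$ in a tie. Then $\|x_l\|=R$ throughout, and

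$$\xi_{k+P}=\xi_k-U+O(1/R),\qquad U=\sum_{l=k}^{k+P-1}\chi_lY_l\pm\frac P6G(\gamma_k).$$

Let $f=\max_j|a_j(k)\,\xi_k^TZ(\zeta_j)|$. By (A.14),

$$\xi_k^TU\ge Pf\Big(\frac12-\frac1{6(0.36)}\Big)\ge\frac{Pf}{30}.$$

Both $x_k$ and $x_k^*$ have norm $R$ and equal $R\gamma_k+O(1)$, so $\gamma_k^T\xi_k=O(1/R)$. The $Z(\zeta_j)$ span the complexification of $\gamma_k^\perp$, and hence $f\ge c(n)\|\xi_k\|-O(1/R)$. Since $\|U\|\le C(n)$, (A.8) follows. All parameters other than $R$ now depend only on $n$.

*Excitation.* Suppose that $t$ and $R$ are large and $R\ge t/\tau_0$. A window contains at most one reversal. It therefore contains $I$ consecutive complete cycles on which $\tau$ is monotone, with $IP\ge t/2-2P$. Let $v$ be a unit vector. By (A.14), the rms of $v^TY_l$ over a cycle starting at $k$ is at least

$$\max\Big\{\tfrac13|v^T\gamma'(\tau(k))|,\ c(n)\operatorname{dist}(v,\mathbb R\gamma_k)\Big\}. \tag{A.15}$$

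The first entry uses the two conjugate modes $j=1,N$.

If $v$ is farther than $\epsilon$ from both $w$ and $-w$, the distance in (A.15) is at least $\epsilon/3$. Then $\operatorname{rms}(v^TX_l)\ge c_1(n)>0$.

Otherwise (A.13) shows that the values $v^T\gamma'(\tau(k))$ at the starts of the $I$ cycles are monotone, with gaps of at least $nP/(18R)$. Their rms is at least this gap times $(I-1)/\sqrt{12}$. With (A.6),

$$\operatorname{rms}(v^TX_l)\ge\sqrt{\frac{IP}t}\left(\frac{n(I-1)P}{54\sqrt{12}\,R}-\frac{C(n)}R\right)\ge\frac{nt}{600R}$$

for $t\ge t_0(n)$, because $2\sqrt2\cdot54\sqrt{12}<530$.

Finally set $R=nt/(600\sqrt\alpha)$. For $\alpha\le\alpha_0(n)$, all requirements on $R$ hold and $\sqrt\alpha\le c_1(n)$. The input is PE$(t,\alpha)$, and $\|x_k\|=R$ for all $k$. △△△

### Proof of Theorem 4

Rescale so that $\mu=1$. All constants in this proof are absolute.

*Upper bound.* The bound $Ct/\sqrt\alpha$ follows from (2.5). For the other bound, put $R_*=C_*(1/\alpha+\sqrt t)$ with $C_*$ large, and suppose $R=\|x_0\|\ge R_*$. Let $T$ be the least multiple of $t$ with $T\ge R$. Then $T\le R+t\le2R^2/C_*$. We claim that

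$$V_T<V_0-T. \tag{A.16}$$

Suppose not. Since $V_{k+1}-V_k\le2-2|e_k|$, we have $\sum_{k<T}|e_k|\le3T/2$ and $|V_k-V_0|\le3T$ for $k\le T$. Thus $0.99R\le\|x_k\|\le1.01R$.

Let $y_k,r_k$ be the coordinates of $x_k$ along $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. Replacing $u_k$ by $(-1)^ku_k$ and negating the second entry of $x_k$ preserves (1.1) and (1.2) and exchanges $y$ and $r$. Using also $x\mapsto-x$, we may assume $r_0\ge R/\sqrt2$.

We first show that $r_k\ge R/2$ for all $k\le T$. Otherwise there is an interval on which $R/2\le r_k\le0.6R$ and the path length is at least $R/10-2\sqrt2$. On this interval $|y_k|\ge3R/4$, and $y_k$ has constant sign. One fixed entry of $x_k$ then exceeds the other in magnitude by $\sqrt2r_k\ge R/\sqrt2$, so it is at least twice as large. Therefore

$$|u_k|\le\tfrac12|u_{k-1}|+2|e_k|/R$$

holds throughout the interval, or else holds throughout with $u_k$ and $u_{k-1}$ exchanged. Summation bounds the path length by $C(1+T/R)$, which is a contradiction for large $C_*$.

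Now put $D_k=(u_k-u_{k-1})/\sqrt2$. Expressing $e_k$ in the coordinates $y_k,r_k$ gives

$$r_kD_k^2=e_kD_k-\tfrac12y_k(u_k^2-u_{k-1}^2).$$

Sum the last term by parts, using $|y_{k+1}-y_k|\le\sqrt2$. With (1.2),

$$\frac R2\,\alpha T\le\sum_{k<T}r_kD_k^2\le\frac{3\sqrt2}2T+1.01R+\frac{\sqrt2}2T\le4T.$$

So $R\le8/\alpha$, a contradiction. This proves (A.16).

Sample the trajectory by advancing $T$ steps when its norm is at least $R_*$, and one step otherwise. By (A.16), the sampled norms are eventually at most $R_*+\sqrt2$. Between samples, $V$ then rises by at most $2(R_*+\sqrt2+t)$. Hence $\delta_2\le CR_*$.

*Lower bound for short windows.* Let $t$ be large and $R\ge t^2$. Use steps of the form (A.12), and write

$$x_k=R\big(\cos(\pi/4+\vartheta_k),\ -\sin(\pi/4+\vartheta_k)\big)^T.$$

While $|\vartheta_k|$ is small and $u_{k-1}\in[0.4,0.61]$, the intermediate value theorem supplies $u_k\in[1/4,1]$ for either sign in (A.12). The angle then moves in the chosen direction by an amount between $1/(3R)$ and $2/R$. Since $X_k\perp x_k+x_{k+1}$,

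$$u_k=u_{k-1}\tan(\pi/4+\bar\vartheta_k),\qquad\bar\vartheta_k=(\vartheta_k+\vartheta_{k+1})/2. \tag{A.17}$$

Use the four targets $\pm t/(40R)$ and $\pm t/(20R)$. Start at one of them, with $u_{-1}=1/2$. A *leg* moves the angle monotonically until it reaches or passes a new target. Choose that target negative if the latest input exceeds $1/2$, and positive otherwise.

Each leg lasts between $t/100$ and $t/3$ steps, and $|\vartheta_k|\le t/(18R)$. For small $\vartheta$, the number $\log\tan(\pi/4+\vartheta)$ has the sign of $\vartheta$ and magnitude at most $3|\vartheta|$. So $\log(2u)$ varies by at most $1/16$ during a leg.

If $\log(2u)$ is positive at the starts of two successive legs, the second leg has negative angles and decreases it. The symmetric statement holds if it is nonpositive at both. By induction, $|\log(2u)|\le1/8$ at the ends of legs, and $|\log(2u)|\le3/16$ always. Thus $u_k\in[0.4,0.61]$, and the construction continues forever.

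Every window contains a whole leg. Along it, the directions of $X_k$ move monotonically through a short arc, with gaps of at least $1/(3R)$. For any unit $v$, at least half of these steps have $|X_k^Tv|\ge ct/R$. The input is therefore PE$(t,c_1t^2/R^2)$ for some $c_1>0$. Taking $R=t\sqrt{c_1/\alpha}$ gives

$$\delta_2(t,\alpha)\ge t\sqrt{c_1/\alpha}\qquad\text{when }\alpha t^2\le c_1. \tag{A.18}$$

*Lower bounds for long windows.* If $\alpha t^2>c_1$, put $t'=\lfloor\sqrt{c_1/(2\alpha)}\rfloor\le t$, which is large for small $\alpha$. Every PE$(t',2\alpha)$ input is PE$(t,\alpha)$, so (A.18) gives $\delta_2\ge c/\alpha$.

It remains to prove $\delta_2\ge c\sqrt t$. We use a zigzag between two nearly parallel vectors, as in the example of [7]. Put $\epsilon=1/(10\sqrt t)$ and $u_k=\chi_k/2+(-1)^k\epsilon$, with $\chi_k=\pm1$. In each block of $t$ steps, let the first $\lfloor t/2\rfloor$ be *holds*, with $\chi_k=\chi_{k-1}$. Let the rest be *flips*, with $\chi_k=-\chi_{k-1}$. The regressors are

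$$\tfrac12\chi_k(1,1)^T+(-1)^k\epsilon(1,-1)^T\quad\text{and}\quad\big(\tfrac12\chi_k+(-1)^k\epsilon\big)(1,-1)^T,$$

respectively. A hold and a flip have norms at most one and determinant at least $0.4$ in magnitude. Each window contains $\lfloor t/2\rfloor$ disjoint such pairs, so the input is PE$(t,1/50)$.

Now write $x=y(1,1)^T+r(1,-1)^T$, and start with $y=1/4$, $r=0$. Suppose a block begins with $|y|=1/4$ and $|r|\le1$. During its holds, $e_k=y\chi_k+2(-1)^k\epsilon r$, and $|2\epsilon r|\le2\epsilon+\epsilon^2t<1/4$. The sign of $e_k$ is therefore that of $y\chi_k$. Each hold negates $y$, so these signs alternate, and $r$ changes by the same amount $\pm\epsilon$ at every hold.

The flips leave $y$ unchanged and move any nonzero $r$ in the direction of zero by between $0.4$ and $0.6$. They restore $|r|\le1$ by the end of the block. Thus $r$ travels a distance $\epsilon\lfloor t/2\rfloor$ in one direction during every block, and $\limsup\|x_k\|\ge c\sqrt t$. △△△
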